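# Agnostic Learning of Sparse Polynomials and Rational Functions in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that sparse real polynomials and rational functions in a fixed number of variables can be learned in polynomial time from rational examples with arbitrary distribution and arbitrary labels. The error of the hypothesis exceeds that of the best $t$-sparse concept by at most $\eta$. Time and sample size are polynomial in $t$, $1/\eta$ and the bit length of the examples. They do not depend on the degree or on the coefficients. We prove the same bounds for regression under Haussler's indicator loss, with any tolerances and any fraction of outliers. The hypotheses are defined piecewise and are not themselves sparse.

## 1 Introduction

This paper is concerned with the time needed to fit sparse polynomials and rational functions to noisy data.

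Karpinski and Werther [KW 89] considered the concepts $\{(x,y): y\ge f(x)\}$ for univariate $t$-sparse $f$. They bounded the VC dimension by $O(t)$ for polynomials and by $O(t^2)$ for rational functions, whatever the degree. For polynomials they also bounded the dimension of the indicators

$$I(f)(x,y,\epsilon)=\begin{cases}1&\text{if } |f(x)-y|\le\epsilon,\\ 0&\text{otherwise,}\end{cases}$$

and applied this to Vapnik's problem of polynomial regression [Vap 82]. Degree-independent bounds in several variables follow from [KM 97].

By [BEHW 89] and [Ha 92], such bounds show that a hypothesis which fits a small sample best is nearly optimal. They do not say how to find one. There are infinitely many exponents to choose from. Even with the exponents known, minimizing the number of errors is a halfspace problem in dimension $t$, and direct search takes time exponential in $t$. We give polynomial time algorithms in the agnostic model of [Ha 92] and [KSS 94].

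Let $Q_L$ be the set of fractions $a/b$ with $|a|\le 2^L$ and $1\le b\le 2^L$, where $L\ge1$. A real polynomial is *$t$-sparse* if it has at most $t$ monomials. A rational function $f=p/q$ is $t$-sparse if $p$ and $q$ are. We do not assume that $p$ and $q$ are coprime. Where $q(x)=0$, every inequality involving $f(x)$ counts as false.

**Definition 1.** The class $\mathcal S^n_t$ consists of the sets $c\subseteq\mathbb R^n$ for which membership is determined by the signs of real polynomials having at most $t$ monomials in total. For a distribution $\mu$ on $Q_L^n\times\{+,-\}$, the *error* $\mathrm{err}(h)$ of a concept or hypothesis $h$ is the probability that it mislabels an example drawn from $\mu$.

For a $t$-sparse rational function $f=p/q$ in $n$ variables, the concept $\{y\ge f(x)\}$ is determined by the signs of $q$ and $yq-p$. It therefore belongs to $\mathcal S^{n+1}_{3t}$.

For fixed $n$ we obtain two randomized algorithms. Both run in time polynomial in $t$, $L$, $1/\eta$ and $\log(1/\delta)$, and both succeed with probability $1-\delta$.

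- For every distribution on $Q_L^n\times\{+,-\}$, the first finds $h$ with $\mathrm{err}(h)\le \mathrm{err}(c)+\eta$ for all $c\in\mathcal S_t^n$ (Theorem 11).
- For every distribution of triples $(x,y,\epsilon)\in Q_L^{n+2}$, the second finds a function $h$ of $x$ with $\mathbf E\,I(h)\ge \mathbf E\,I(f)-\eta$ for all $t$-sparse rational functions $f$ (Theorem 13).

The second result covers, for instance, data of which one percent lie exponentially close to a sparse curve while the rest are placed by an adversary.

We know of no earlier polynomial time algorithm with either guarantee, even when $f$ is a univariate polynomial of degree less than $t$. Sparse interpolation ([BT 88], see the survey [Ro 18]) uses evaluation points chosen by the algorithm. Robust fitting of dense polynomials is studied in [AK 03], [GZ 16] and [KKP 17]. The algorithm of [KKP 17] returns a polynomial and has a guarantee in the maximum norm, which ours does not. However, it assumes uniform or Chebyshev sampling and outliers that occur at random with rate below $1/2$, and its cost grows with the degree.

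Our results have three restrictions. The hypotheses are not sparse functions. The sample size depends on $L$, whereas the bounds of [KW 89] do not. The exponent of the running time depends on $n$. Some such dependence is to be expected, since $\mathcal S^n_{n+1}$ contains all halfspaces, and these are hard to learn agnostically under an average-case assumption [Da 16].

The paper has three further sections.

Section 2 shows that on $Q_L^n$ the sign of a sparse polynomial is determined by the signs of polynomials of low degree. We use an auxiliary function, as in transcendence theory and in the counting of rational points on and near transcendental sets ([BP 89], [PW 06], [BN 17], [Hab 18]). Wronskians were applied to sparse polynomials on a curve of low degree in [KPT 15].

Section 3 decomposes the instance space into cells on most of which every sparse concept is constant, and derives the learning algorithm. The decomposition is the polynomial partition of Guth and Katz [GK 15], in the algorithmic form of Agarwal, Matoušek and Sharir [AMS 13].

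Section 4 uses the boundaries of the cells as regression functions.

Throughout, $n$ is fixed. We write $\mathrm{poly}(\cdot)$ for a quantity bounded by a polynomial in the arguments, where the polynomial depends only on $n$. Constants in $O(\cdot)$ may depend on $n$. For vectors, $|\cdot|$ is the maximum norm.

## 2 Upper Bounds on the Degree Needed at Rational Points

**Definition 2.** The *weight* of a finite family $\mathcal G$ of nonzero real polynomials is the sum of their degrees. The family *decides* $F$ on a set $Y$ if any two points of $Y$ with the same sign vector under $\mathcal G$ give $F$ the same sign. Signs take the values $-,0,+$.

A family of weight $k$ has $\mathrm{poly}(k)$ sign vectors on $\mathbb R^n$ [BPR 06]. We also use three facts about an irreducible variety $W\subseteq\mathbb C^n$ of dimension $r$ and degree at most $d$.

**(V1)** $W$ is the common zero set of polynomials of degree at most $d$. The closure of a coordinate projection of $W$ has degree at most $d$ [He 83].

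**(V2)** If $A$ does not vanish identically on $W$, the components of $W\cap\{A=0\}$ have dimension $r-1$, and their degrees sum to at most $d\deg A$ [He 83].

**(V3)** The restrictions to $W$ of the polynomials of degree at most $m$ form a space of dimension at most $d\binom{m+r}{r}\le d(m+1)^r$ [Ch 89].

Until Theorem 7, $W$ is such a variety with $r\ge1$, and $Y\subseteq W\cap Q_L^n$. We number the coordinates so that $x_1,\dots,x_r$ are algebraically independent on $W$.

### 2.1 Small values on a variety

The first lemma concerns an analytic function that is not too small on a neighborhood of each point of $Y$. The points of $Y$ at which it is extremely small then lie on a proper subvariety of $W$.

**Lemma 3.** *For every integer $\tau\ge1$ there is an integer $K=\mathrm{poly}(\tau,d,L)$, depending only on $n,\tau,d,L$, with the following property.*

*Let $s:\mathbb C^n\to\mathbb C^N$ be a real polynomial map of degree at most $\tau$. Let $\Phi$ be holomorphic on $\{|w|<4\}$, with real Taylor coefficients and $|\Phi|\le1$. Put $G=\Phi\circ s$. Suppose that for each $x\in Y$ there is a holomorphic map $\psi_x$ from a neighborhood of $\{|z|\le1\}\subseteq\mathbb C^r$ into $W$ such that $\psi_x(0)=x$ and*

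$$|\psi_x(z)|\le2^{L+1},\quad |s(\psi_x(z))|\le2\quad(|z|\le1),\qquad \max_{|z|\le1/2}|G(\psi_x(z))|\ge2^{-\tau}.$$

*Then there are real polynomials $A$ and $T$ of degree at most $\tau K$, with $A$ not identically zero on $W$, such that every $x\in Y$ with $A(x)\ne0$ satisfies*

$$|G(x)|>2^{-K}\quad\text{and}\quad \operatorname{sign}G(x)=\operatorname{sign}T(x).$$

PROOF. Put

$$J=20d\,(120\tau n(L+1))^n,\qquad k=J\tau,\qquad b=nk(L+1),\qquad K=40b .$$

Let $U\subseteq W$ be the union of the images of $\{|z|\le1\}$ under the maps $\psi_x$.

We have $|\Phi^j|\le1$ for every $j\ge0$. By Cauchy's estimate on lines through the origin, the homogeneous part of $\Phi^j$ of degree $m$ has modulus at most $2^{-m}$ on $\{|w|\le2\}$. Truncate at degree $K$ and substitute $s$. This gives a real polynomial $T_j$ of degree at most $\tau K$ with $|G^j-T_j|\le2^{-K}$ on $U$. We take $T=T_1$.

Consider the $M=Jk^r$ polynomials

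$$x_1^{\beta_1}\cdots x_r^{\beta_r}\,T_j\qquad(0\le\beta_i<k,\ 0\le j<J).$$

We have $M\le k^{n+1}\le2^b$, and the monomial factors have modulus at most $2^b$ on $U$. The degrees are at most $2\tau K$. By (V3), the restrictions to $U$ lie in a complex space of dimension at most $R=d(3\tau K)^r$. The choice of $J$ gives $M\ge20R$. Equip this space with the supremum norm on $U$.

Form all combinations with coefficients in $\{1,\dots,2^{10b}\}$. There are $2^{10bM}\ge2^{200bR}$ of them, each of norm at most $2^{13b}$. By comparing volumes, a ball of this radius holds at most $(1+2^{53b+1})^{2R}\le2^{110bR}$ points at mutual distances greater than $2^{-K}$. So two of the combinations differ by at most $2^{-K}$.

Subtract them and replace each $T_j$ by $G^j$. We obtain $A_0,\dots,A_{J-1}\in\mathbb Z[x_1,\dots,x_r]$, not all zero, with coefficients of modulus at most $2^{10b}$, such that on $U$

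$$\Big|\sum_jA_jG^j\Big|\le2^{-K}+2^{12b-K}\le2^{-27b}.$$

Let $j_0$ be the least index with $A_{j_0}\ne0$. Put $A=A_{j_0}$ and $H=\sum_{j\ge j_0}A_jG^{j-j_0}$. Since $x_1,\dots,x_r$ are algebraically independent on $W$, the polynomial $A$ does not vanish identically there.

Fix $x\in Y$. Choose $z_0$ with $|z_0|\le1/2$ and $|G(\psi_x(z_0))|\ge2^{-\tau}$, and restrict $G$ and $H$ to the disc $\zeta\mapsto\psi_x(2\zeta z_0)$, $|\zeta|\le1$. The function $\log_2|G|$ is subharmonic and nonpositive, and it is at least $-\tau$ at $\zeta=1/2$. The Poisson kernel of this point is at least $1/3$. Hence the mean of $\log_2|G|$ over the unit circle is at least $-3\tau$. Since $|G^{j_0}H|\le2^{-27b}$, the mean value inequality gives

$$\log_2|H(x)|\le-27b+3J\tau\le-25b .$$

Now suppose $|G(x)|\le2^{-K}$. Then

$$|A(x)|\le|H(x)|+2^{12b}|G(x)|<2^{-b}.$$

But $A(x)$ is rational with denominator at most $2^{rkL}\le2^b$, so $A(x)=0$. Thus $A(x)\ne0$ implies $|G(x)|>2^{-K}$, and then $T(x)$ has the sign of $G(x)$. □

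### 2.2 Sparse polynomials on a variety

We now assume that $Y$ lies in a box $\Omega=\prod_i[c_i,9c_i/8]$ with $c_i\ge2^{-L-1}$. Put $w_i=8(x_i/c_i-1)$, so that $|w|\le1$ on $\Omega$. For complex $w$ with $|w|<4$, the function $\log x_i=\log c_i+\log(1+w_i/8)$ is holomorphic, and its second term has modulus less than $1$. For $a\in\mathbb R^n$ we write $x^a=\exp\langle a,\log x\rangle$.

In Lemmas 4 to 6, poly stands for $\mathrm{poly}(d,t,L)$. A subset of $Y$ is *thin* if it lies in the zero set of a polynomial of degree poly that does not vanish identically on $W$. As $W$ is irreducible, a union of poly many thin sets is thin. We remove thin sets from $Y$ repeatedly and keep the name $Y$ for the rest. If nothing remains, there is nothing to prove.

**Lemma 4.** *After a thin set is removed, the following hold.*

1. *There is $\rho_0=2^{-\mathrm{poly}}$ such that each $x\in Y$ has a holomorphic chart $\varphi_x:\{z\in\mathbb C^r:|z|<\rho_0\}\to W$ with $\varphi_x(0)=x$. The chart has real Taylor coefficients and Lipschitz constant $2^{\mathrm{poly}}$. Its image is a neighborhood of $x$ in $W$ on which $|w|\le2$ and all coordinates have modulus at most $2^{L+1}$.*

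2. *Let $\partial^\beta$ denote differentiation in $z$, of order at most $t+n$, and let $a\in\mathbb Q^n$. The functions $\partial^\beta\log x_i$ ($\beta\ne0$) and $(\partial^\beta x^a)/x^a$ are quotients of polynomials in $x$ of degree poly. These polynomials are the same in all charts, and the denominators do not vanish on $Y$. Their coefficients are rational, with bit length polynomial in $d$, $t$, $L$ and the bit length of $a$.*

PROOF. For $j>r$, project $W$ to the coordinates $x_1,\dots,x_r,x_j$. The closure of the image is an irreducible hypersurface $A_j=0$ of degree at most $d$. The polynomial $A_j$ involves $x_j$, so $\partial_jA_j$ does not vanish identically on $W$. Here $\partial_j=\partial/\partial x_j$.

Suppose some polynomial in these variables, of degree at most $\deg A_j$, vanishes on $Y$ and is not a scalar multiple of $A_j$. Then $Y$ itself is thin. Otherwise $A_j$ spans the kernel of a rational matrix with poly many columns and entries of bit length poly. By Cramer's rule we may then take $A_j$ to have integer coefficients of bit length poly.

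Remove the points at which some $\partial_jA_j$ vanishes. At any other $x\in Y$, the value $\partial_jA_j(x)$ is a nonzero rational of bit length poly, so its modulus is at least $2^{-\mathrm{poly}}$. The first and second derivatives of $A_j$ are at most $2^{\mathrm{poly}}$ within distance $1$ of $x$. The implicit function theorem therefore solves the equations $A_j=0$ over $(x_1+z_1,\dots,x_r+z_r)$ for $|z|<2^{-\mathrm{poly}}$, with Lipschitz constant $2^{\mathrm{poly}}$.

Near $x$ the solutions form a manifold of dimension $r$ that contains the germ of $W$. The two germs coincide, and by the identity theorem the whole chart lies in $W$. Shrinking the radius gives the remaining bounds in (1).

For (2), differentiation in $z_i$ is the operator

$$D_i=\partial_i-\sum_{j>r}\frac{\partial_iA_j}{\partial_jA_j}\,\partial_j .$$

Let $E=x_1\cdots x_n\prod_{j>r}\partial_jA_j$. Then $ED_i=\sum_k u_{ik}\,x_k\partial_k$ with integer polynomials $u_{ik}$. Hence $D_i\log x_k=u_{ik}/E$, and for any polynomial $N$

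$$D_i\Big(\frac{x^aN}{E^m}\Big)=\frac{x^a}{E^{m+2}}\Big(EN\sum_ka_ku_{ik}+E\cdot(ED_i)N-mN\cdot(ED_i)E\Big).$$

Each step adds a polynomially bounded amount to the degree and to the bit length. Statement (2) follows by induction on the order. □

A rational function that vanishes on one chart vanishes identically on $W$. So linear independence of the functions in the next lemma does not depend on the chart.

**Lemma 5.** *Consider either of the following matrices $M(x)$.*

1. *The functions $1$ and $\log x_i$, $i\in I$, are linearly independent on the charts. The entries are $\partial^\beta\log x_i$, with columns $i\in I$ and rows $\beta$ of orders $1$ to $n$.*

2. *At most $t$ functions $x^{b_j}$, $b_j\in\mathbb Q^n$, are linearly independent on the charts. The entries are $(\partial^\beta x^{b_j})/x^{b_j}$, with columns $j$ and rows $\beta$ of order less than $t$.*

*Then, outside a thin set, $|M(x)v|\ge2^{-\mathrm{poly}}|v|$ for all $v$. In case (2), the exponent is also polynomial in the bit lengths of the $b_j$.*

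PROOF. Any $m$ linearly independent power series have a nonzero generalized Wronskian formed with derivatives of order less than $m$ [BD 10]. So some maximal minor of $M$ does not vanish identically on $W$. By Lemma 4 its zeros in $Y$ form a thin set. At every other point of $Y$, the corresponding square submatrix is invertible and has rational entries of polynomial bit length. The same is then true of its inverse. □

**Lemma 6.** *Let $F$ be a $t$-sparse polynomial. After a thin set is removed, a family of weight poly decides $F$ on $Y$.*

PROOF. We first normalize $F$, then find its largest term, and finally treat cancellation against that term.

*Step 1: normalization.* The charts are real, so the linear relations on $W$ among the monomials of $F$ have a real basis. We use them to eliminate monomials until the remaining ones are linearly independent on $W$. This does not change $F$ on $Y$. If no monomial remains, we are done.

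Choose a maximal set $I$ for which the forms $dx_i/x_i$, $i\in I$, are linearly independent on $W$ over $\mathbb C$. Apply Lemma 5(1) and remove the thin set. For $k\notin I$ there are constants $q_{ki}$ with

$$dx_k/x_k=\sum_{i\in I}q_{ki}\,dx_i/x_i .$$

Differentiate this identity and evaluate at one point of $Y$. This gives a rational linear system of full column rank for the $q_{ki}$. So they are rationals of bit length poly, with a common denominator $q\le2^{\mathrm{poly}}$.

The rational function $x_k^q\prod_{i\in I}x_i^{-qq_{ki}}$ has zero differential, so it is constant on $W$. The constant is positive because $Y\subseteq\Omega$. Thus on all charts

$$F=\sum_j\pm e^{\lambda_j},\qquad \lambda_j=\kappa_j+\langle a_j,\log x\rangle .$$

Here the $\kappa_j$ are real, and the $a_j$ are distinct vectors in $q^{-1}\mathbb Z^n$ supported on $I$. The terms are linearly independent. We have no bound on $\kappa_j$ or $a_j$.

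*Step 2: the largest term.* For $j\ne l$ write

$$\frac{\lambda_j-\lambda_l}{|a_j-a_l|}=\kappa+\sum_{i\in I}v_i\log(1+w_i/8),\qquad |v|=1. \tag{1}$$

If $|\kappa|>2n$, this function has constant sign and modulus at least $1$ on $\Omega$.

Otherwise divide (1) by $3n$ and call the result $G$. We apply Lemma 3 with $s=w$ and $\psi_x(z)=\varphi_x(\rho_0z/2)$. By Lemma 5(1), at each point of $Y$ some derivative of $G$ of order at most $n$ has modulus at least $2^{-\mathrm{poly}}$. Cauchy's estimate turns this into the required lower bound on the maximum, with $\tau=\mathrm{poly}$.

Do this for all pairs and remove the thin sets. We obtain $K_1=\mathrm{poly}$ such that on $Y$

$$|\lambda_j-\lambda_l|\ge2^{-K_1}|a_j-a_l|\qquad(j\ne l). \tag{2}$$

We also obtain a family of weight poly whose signs determine the index $l$ of the largest $\lambda_l$. Fix $l$, and let $Y_l$ be the set of points with this index.

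*Step 3: cancellation.* Let $P$ be a positive integer, to be chosen at the end. Until then, poly may also depend polynomially on $P$. Call $j$ *near* if $|a_j-a_l|\le2^P$, and *far* otherwise. By (2), on $Y_l$

$$\lambda_j-\lambda_l\le-2^{P-K_1}\qquad(j\text{ far}). \tag{3}$$

For near $j$, the vectors $b_j=a_j-a_l$ have bit length poly. Apply Lemma 5(2) to them and remove the thin set.

For near $j$, write $\lambda_j-\lambda_l=p_j(w)+e_j(w)$, where $p_j$ is the Taylor polynomial in $w$ of degree $P+n$. For $|w|<4$,

$$|e_j(w)|\le n2^P\cdot2^{-P-n}\le1 .$$

In particular $p_j\le1$ on $Y_l$. The gradient of $p_j$ is at most $2^{\mathrm{poly}}$ for $|w|\le2$. We can therefore choose $\rho=2^{-\mathrm{poly}}<\rho_0$ such that $p_j$ stays within $1$ of its value at $x$ on the image of $\psi_x(z)=\varphi_x(\rho z)$, $|z|\le1$.

Let $B$ be a positive integer, and add the polynomials $p_j+m$, $0\le m\le B$, to the family (omitting zero polynomials). On $Y_l$ their signs determine the set $\mathcal J$ of near indices with $p_j\ge-B$. For each $j\in\mathcal J$ they also determine an integer $m_j\ge0$ with $|p_j+m_j|\le1$. Note that $l\in\mathcal J$.

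On the points of $Y_l$ with one given sign vector, we apply Lemma 3 to

$$s=\big(w,(p_j+m_j)_{j\in\mathcal J}\big),\qquad \Phi(w,u)=\frac1{te^5}\sum_{j\in\mathcal J}\pm\exp\big(u_j-m_j+e_j(w)\big).$$

We have $|\Phi|\le1$, we have $|s|\le2$ on the images of the $\psi_x$, and

$$G=\frac1{te^5}\sum_{j\in\mathcal J}\pm e^{\lambda_j-\lambda_l}.$$

The derivatives of $te^5G$ at $x$ of order less than $t$ form the vector $M(x)v$ of Lemma 5(2). Here $v_j=\pm e^{\lambda_j(x)-\lambda_l(x)}$ for $j\in\mathcal J$, and $v_j=0$ otherwise. Since $|v_l|=1$, Cauchy's estimate again gives the lower bound needed in Lemma 3, with $\tau=\mathrm{poly}$.

This $\tau$ does not depend on $B$ or on the sign vector. Hence neither does the number $K_2=\mathrm{poly}$ supplied by Lemma 3. We may therefore set $B=K_2+t+1$. There are then poly many sign vectors. For each of them we remove the thin set $\{A=0\}$ and add $T$ to the family.

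It remains to choose $P$. Since $K_2$ is bounded by a fixed polynomial in $P,d,t,L$, there is $P=\mathrm{poly}(d,t,L)$ with $2^{P-K_1}\ge K_2+t$. By (3) and the definition of $\mathcal J$, every term of $e^{-\lambda_l}F$ with index outside $\mathcal J$ has modulus at most $e^{-K_2-t}$. So at the remaining points

$$|e^{-\lambda_l}F-te^5G|\le te^{-K_2-t}<2^{-K_2}<|G| .$$

Thus $F$ has the sign of $G$, which is the sign of $T$. Taking the union over $l$ proves the lemma. □

**Theorem 7.** *For fixed $n$, every $t$-sparse real polynomial $F$ is decided on $Q_L^n$ by a family of weight $\mathrm{poly}(t,L)$.*

PROOF. Include the coordinates in the family. After deleting vanishing coordinates and reflecting negative ones, it suffices to treat positive points. The hyperplanes $x_i=(9/8)^j$ with $|j|=O(L)$ divide these points among $\mathrm{poly}(L)$ boxes $\Omega$.

Fix one box. We show by induction on $r$ that a family of weight $\mathrm{poly}(d,t,L)$ decides $F$ on $W\cap\Omega\cap Q_L^n$, for every irreducible $W$ of dimension $r$ and degree at most $d$. For $r=0$ there is at most one point.

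For $r\ge1$, apply Lemma 6. By (V2), the thin set is covered by polynomially many irreducible varieties $W'$ of dimension $r-1$ and polynomial degree. By (V1), $W'\cap\mathbb R^n$ is the zero set of one real polynomial of degree at most $2\deg W'$, namely a sum of squared moduli. Add these polynomials to the family, together with the families given by the induction hypothesis.

Two points with the same sign vector now either lie on a common $W'$, or both lie outside the thin set. In both cases they give $F$ the same sign. The induction has depth at most $n$, and $W=\mathbb C^n$ gives the theorem. □

**Lemma 8.** *There are $k=\mathrm{poly}(t,L)$ and $\rho=2^{-\mathrm{poly}(t,L)}$ with the following property. For every $c\in\mathcal S^n_t$, membership of the points of $Q_L^n$ in $c$ is determined by the signs of a family of weight at most $k$, no member of which vanishes within distance $\rho$ of $Q_L^n$.*

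PROOF. Apply Theorem 7 to each polynomial defining $c$, and let $g$ belong to the resulting family. For small $\sigma>0$, the polynomials $g\pm\sigma$ have no zeros on the finite set $Q_L^n$, and their signs there determine the sign of $g$.

For each of these two polynomials, consider the linear inequalities $g'(x)\ge1$ or $g'(x)\le-1$, $x\in Q_L^n$, according to its sign. The unknowns are the coefficients of a polynomial $g'$ of degree at most $\deg g$. The system is feasible and each inequality has polynomial bit length. So it has a solution of polynomial bit length, whatever the number of inequalities [Sc 86, Section 10].

The gradient of this solution is at most $2^{\mathrm{poly}(t,L)}$ within distance $1$ of $Q_L^n$. This gives $\rho$. □

## 3 Learning from Arbitrary Labels

### 3.1 Decomposing the instance space

A grid is of no use here, because the distribution may be concentrated in an extremely narrow neighborhood of the boundary of the concept. The cells have to follow the distribution. Lemmas 9 and 10 adapt the construction of [AMS 13] to our setting.

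Order the monomials by degree, and let $V_s(x)$ be the vector of the first $s+1$ of them. Their degree is $O(s^{1/n})$. A finite set is *$s$-generic* if the vectors $V_s(x)$ of any $s+1$ of its points are linearly independent.

**Lemma 9.** *Let $C_1,\dots,C_s$ be disjoint subsets of an $s$-generic set, each with at least $16$ points. Choose $z_i\in C_i$ uniformly and independently, and put*

$$g(x)=\det\big(V_s(z_1),\dots,V_s(z_s),V_s(x)\big).$$

*Say that $g$ splits $C_i$ if each of the sets $\{g>0\}$ and $\{g<0\}$ contains at most $\frac{31}{32}|C_i|$ of its points. With probability at least $1/2$, the polynomial $g$ splits at least half of the $C_i$.*

PROOF. Fix all choices except $z_i$, and let $m=|C_i|$. Draw an arc from $z$ to $x$ if the choice $z_i=z$ gives $g(x)>0$. Exchanging $z$ and $x$ changes the sign of the determinant, so this defines a tournament on $C_i$.

In a tournament at most $2a+1$ vertices have outdegree below $a$, as one sees by counting the arcs among them. The same holds for indegrees. With $a=m/32$, at most $m/8+2\le m/4$ choices of $z_i$ fail to split $C_i$. The expected number of sets not split is thus at most $s/4$. Markov's inequality finishes the proof. □

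We use two results from real algebraic geometry.

**(R1)** If $Q\ne0$ has degree at most $k$ and $g$ has degree at most $\Delta$, then $\{Q=0,\ g\ne0\}\subseteq\mathbb R^n$ has $O(k(k+\Delta)^{n-1})$ connected components [BB 12].

**(R2)** For fixed $n$, a *cylindrical decomposition* for a family of rational polynomials of weight $\Delta$ can be computed in polynomial time ([Co 75], [BPR 06]). It partitions $\mathbb R^n$ into $\mathrm{poly}(\Delta)$ connected cells, on each of which the family has constant signs. The cells that are not open lie in the zero set of a nonzero polynomial of degree $\mathrm{poly}(\Delta)$.

The cells are arranged in stacks over *base cells* that partition $\mathbb R^{n-1}$. A stack consists of the graphs of continuous functions $\zeta_1<\dots<\zeta_m$, called *sections*, and of the regions between, below and above them. In polynomial time one can locate a rational point and approximate the sections over it to a given number of bits.

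**Lemma 10.** *Given $k$, $\rho=2^{-b}$, $\eta$, $\delta$, and examples $x$ from a distribution on $Q_L^n$, one can construct in time $\mathrm{poly}(k,b,L,1/\eta,\log(1/\delta))$*

- *a sampler for a random rational vector $\xi$ with $|\xi|\le\rho$, independent of $x$, and*
- *a cylindrical decomposition with $\mathrm{poly}(k,1/\eta)$ cells,*

*such that the following holds with probability $1-\delta$. For every nonzero real polynomial $Q$ of degree at most $k$,*

$$\Pr_{x,\xi}\big[\,x+\xi\text{ lies in an open cell on which }Q\text{ has no zero}\,\big]\ge1-\eta .$$

PROOF. Let $N=\lceil(Ck/\eta)^n\rceil$ for a large constant $C$. Let the coordinates of $\xi$ be independent and uniform on $\{j2^{-u}\rho:0\le j<2^u\}$. Draw $m\ge32N$ independent points $x+\xi$. The numbers $m$ and $u$ are chosen below.

Given the unperturbed points, each determinant in the definition of $s$-genericity is a nonzero polynomial of degree $\mathrm{poly}(s)$ in the perturbations. Apply the Schwartz–Zippel lemma and a union bound. For a suitable $u=\mathrm{poly}(N,\log m,\log(1/\delta))$, with probability $1-\delta/3$ the sample points are distinct and $s$-generic for all $s\le2N$.

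We build a family of polynomials. A *region* is a set on which its members have prescribed nonzero signs. Let $\theta=31/32$. At the start of phase $j\ge1$, every region contains at most $\theta^{j-1}m$ sample points. Call a region *heavy* if it contains more than $\theta^jm$ of them. There are fewer than $\theta^{-j}$ heavy regions.

Apply Lemma 9 to the samples in the heavy regions, repeat until it succeeds, and add $g$ to the family. A region that is split leaves no heavy part. Any other leaves at most one, since $2\theta>1$. So the number of heavy regions is at least halved. The phase ends when none is left.

The degrees used in phase $j$ are bounded by a geometric series with sum $O(\theta^{-j/n})$. We stop after the first phase with $\theta^j\le1/N$. Then $\theta^{-j}\le2N$, so Lemma 9 was always applicable. The family has weight $\Delta=O(N^{1/n})$, and every region contains at most $m/N$ sample points. Allowing $O(\log(N/\delta))$ attempts at each step, the construction fails with probability at most $\delta/3$.

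A region is an intersection of at most $\Delta$ sets $\{g>0\}$ with $\deg g\le\Delta$. Such intersections form a class of VC dimension $\mathrm{poly}(N)$ [BEHW 89]. By uniform convergence, for a suitable $m=\mathrm{poly}(N,\log(1/\delta))$, with probability $1-\delta/3$ every region has measure at most $2/N$ under the law of $x+\xi$.

Take the decomposition (R2) for this family. Each open cell lies in a region. Apply (R1) with $g$ the product of the family. The regions that meet $\{Q=0\}$ have total measure

$$O\big(k(k+\Delta)^{n-1}/N\big)=O(kN^{-1/n})\le\eta/2 .$$

By the Schwartz–Zippel lemma, the cells that are not open have total measure at most $\mathrm{poly}(\Delta)2^{-u}$. This is at most $\eta/2$ if $u$ is a large enough polynomial. □

### 3.2 The learning algorithm

**Theorem 11.** *For every fixed $n$ there is a randomized algorithm with the following property. Given $t,L,\eta,\delta$ and independent examples from any distribution on $Q_L^n\times\{+,-\}$, it runs in time $\mathrm{poly}(t,L,1/\eta,\log(1/\delta))$. It outputs a hypothesis $h$, computable within the same bound, such that with probability $1-\delta$*

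$$\mathrm{err}(h)\le\min_{c\in\mathcal S^n_t}\mathrm{err}(c)+\eta .$$

*In particular, this applies to the concepts $\{y\ge f(x)\}$ for sparse polynomials and sparse rational functions of arbitrary degree.*

PROOF. Take $k$ and $\rho$ from Lemma 8 and apply Lemma 10. Draw a fresh sample and perturb each point by an independent copy of $\xi$. Give each cell the majority label of the perturbed points in it, and call this labeling $h_0$.

Let $c$ be an optimal concept, and let $Q$ be the product of its family from Lemma 8. The family has the same signs at $x$ and at $x+\xi$. It also has constant signs on every cell on which $Q$ has no zero. So some labeling of the cells, evaluated at $x+\xi$, agrees with $c$ at $x$ with probability at least $1-\eta$.

The majority vote minimizes the empirical error among all $2^{\mathrm{poly}(k,1/\eta)}$ labelings of the cells. By Hoeffding's inequality, with a sample of polynomial size and probability $1-\delta$, the error $e$ of $h_0(x+\xi)$ satisfies

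$$e\le\mathrm{err}(c)+2\eta .$$

It remains to fix $\xi$. The hypotheses $h_\xi(x)=h_0(x+\xi)$ have average error $e$. By Markov's inequality, a random one has error at most $e+\eta$ with probability at least $\eta/2$. Draw $O(\eta^{-1}\log(2/\delta))$ values of $\xi$ and keep the best on a further sample of polynomial size. Its error is at most $\mathrm{err}(c)+4\eta$, except with total probability $4\delta$. Now rescale $\eta$ and $\delta$. □

## 4 Approximating Regression with Outliers

In regression the hypothesis receives $x$ alone and must produce a value for $y$. Theorem 11 does not give this, because a union of cells need not resemble a neighborhood of a graph. We therefore take our values from the sections of the decomposition.

Sections do not pass through rational points in general. So we first extend Lemma 8 to all real values of the last coordinate. Put

$$L_1=2L+1,\qquad\Lambda=Q_{L_1},\qquad\gamma=2^{-2L_1-3}.$$

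If $y,\epsilon\in Q_L$, then $y\pm\epsilon\in\Lambda$. Distinct elements of $\Lambda$ differ by at least $8\gamma$.

**Lemma 12.** *There are $k=\mathrm{poly}(t,L)$ and $\rho=2^{-\mathrm{poly}(t,L)}\le\gamma$ with the following property. For every $t$-sparse rational function $f$ there is a set $E\subseteq\mathbb R^{n+1}$, bounded in the last coordinate and determined by the signs of a family of weight at most $k$, such that for all $x\in Q_L^n$, all $x'$ with $|x'-x|\le\rho$ and all real $v$:*

1. *if $v\le f(x)+\gamma$ and $|v|\le2^{L_1}+1$, then $(x',v)\in E$;*
2. *if $(x',v)\in E$, then $v\le f(x)+3\gamma$.*

PROOF. The concept $c=\{(x,v):v\le f(x)+2\gamma\}$ belongs to $\mathcal S^{n+1}_{4t}$. Apply Lemma 8 to it with a larger bit length $L'$. This gives a family of weight at most $k'=\mathrm{poly}(t,L')$ and a radius $\rho$, which we may assume is at most $\gamma$. Let $E_0$ be a set determined by the signs of this family that agrees with $c$ on $Q_{L'}^{n+1}$.

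Put $\sigma=2^{L_1+2-L'}$. Choose $L'=\mathrm{poly}(t,L)$ so that $(6k'+1)\sigma\le\gamma$. All multiples of $\sigma$ of modulus at most $2^{L_1+2}$ lie in $Q_{L'}$.

Let $(x',v)$ belong to $E$ if $|v|<2^{L_1}+2$ and a majority of the points

$$(x',v+3i\sigma),\qquad 0\le i\le2k',$$

belong to $E_0$. This set is determined by a family of weight at most $k=(2k'+1)k'+2$.

Fix $x$, $x'$ and $v$ with $|v|<2^{L_1}+2$. No member of the family for $E_0$ vanishes at $(x',0)$. So the members have at most $k'$ zeros in total on the vertical line over $x'$.

Place each number $v+3i\sigma$ in the interval $[j\sigma,(j+1)\sigma]$ with $j=\lfloor v/\sigma\rfloor+3i$. These intervals are disjoint, so at least $k'+1$ of them contain no zero. For such an interval, the following are equivalent:

$$(x',v+3i\sigma)\in E_0,\qquad (x',j\sigma)\in E_0,\qquad j\sigma\le f(x)+2\gamma .$$

Moreover $|j\sigma-v|\le\gamma$. Under the hypothesis of (1), all of these intervals vote for membership. Under the hypothesis of (2), at least one of them does. Both statements follow. □

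We can now solve the regression problem for the indicators $I(f)$. The tolerance $\epsilon$ may vary from one example to the next, and may be zero.

**Theorem 13.** *For every fixed $n$ there is a randomized algorithm with the following property. Given $t,L,\eta,\delta$ and independent examples $(x,y,\epsilon)$ from any distribution on $Q_L^n\times Q_L\times Q_L$, it runs in time $\mathrm{poly}(t,L,1/\eta,\log(1/\delta))$. It outputs a function $h:Q_L^n\to\mathbb Q$, computable within the same bound, such that with probability $1-\delta$*

$$\Pr\big[\,|y-h(x)|\le\epsilon\,\big]\ \ge\ \max_f\Pr\big[\,|y-f(x)|\le\epsilon\,\big]-\eta .$$

*The maximum is over all $t$-sparse real rational functions, of any degree.*

PROOF. Take $k$ and $\rho$ from Lemma 12. Apply Lemma 10 in dimension $n+1$ to the distribution of $(x,v)$, where $v=y-\epsilon$. Write $(x',v')=(x,v)+\xi$.

A *selection* chooses at most one section over each base cell. It predicts as follows.

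1. Locate the base cell of $x'$, and let $\zeta$ be the section chosen over it.
2. Compute, by a fixed procedure, a rational $z$ with $|z-\zeta(x')|\le\gamma$.
3. Output the largest element $h$ of $\Lambda$ with $h\le z+2\gamma$.

The last step takes polynomial time by continued fractions. If no section was chosen, or no such element exists, the output is $0$.

Let $f$ be optimal. Let $E$ be its set from Lemma 12, and let $Q$ be the product of the family that determines $E$. Call a cell *inner* if it is open, contains no zero of $Q$, and lies in $E$. An inner cell is bounded above, so its upper boundary is a section. Consider the selection that chooses the upper boundary of the highest inner cell in each stack that has one.

Suppose that $|y-f(x)|\le\epsilon$, and that $(x',v')$ lies in an open cell without a zero of $Q$. We claim that this selection predicts $y$ within $\epsilon$.

Since $v'\le v+\gamma\le f(x)+\gamma$, Lemma 12(1) gives $(x',v')\in E$. So its cell is inner, and $v'<\zeta(x')$. Hence $v\le z+2\gamma$. As $v\in\Lambda$, this gives

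$$h\ge y-\epsilon .$$

On the other hand, the points just below $(x',\zeta(x'))$ belong to $E$. Lemma 12(2) gives $\zeta(x')\le f(x)+3\gamma$. Therefore

$$h\le\zeta(x')+3\gamma\le f(x)+6\gamma\le y+\epsilon+6\gamma .$$

Both $h$ and $y+\epsilon$ belong to $\Lambda$, so $h\le y+\epsilon$. This proves the claim. By Lemma 10, the success probability of this selection is at least that of $f$ minus $\eta$.

There are $2^{\mathrm{poly}(k,1/\eta)}$ selections. On a fresh perturbed sample, the number of successes is a sum over base cells. So the empirically best selection is found by trying each section over each base cell separately. By Hoeffding's inequality, with a sample of polynomial size it is within $\eta$ of the best selection, with probability $1-\delta$. Finally fix $\xi$ as in the proof of Theorem 11, and rescale $\eta$ and $\delta$. □

Other losses are obtained by letting the learner draw the tolerance. If $\epsilon$ is independent of $(x,y)$, the failure probability is the risk for the loss $\ell(u)=\Pr[\epsilon<u]$ of the absolute residual $u$. We state the case of least squares.

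**Corollary 14.** *Let $n$ be fixed, let $(x,y)$ have any distribution on $Q_L^n\times(Q_L\cap[0,1])$, and let $R(x)=\mathbf E[y\mid x]$ be the regression function. In time $\mathrm{poly}(t,L,1/\eta,\log(1/\delta))$ one can find $h$ such that, with probability $1-\delta$,*

$$\mathbf E\,(h(x)-R(x))^2\le\inf_f\mathbf E\,(f(x)-R(x))^2+\eta .$$

*Here $f$ ranges over the $t$-sparse rational functions whose denominator is almost surely nonzero.*

PROOF. Let $J$ be the least power of two with $J\ge6/\eta$, and enlarge $L$ so that $2^L\ge J$. Draw $\epsilon=j/J$ with probability $(2j+1)/J^2$, for $0\le j<J$. Then for $u\ge0$

$$\min(u^2,1)\le\ell(u)\le\min(u^2,1)+3/J .$$

Apply Theorem 13 with accuracy $\eta/2$ and truncate the output to $[0,1]$. This gives $\mathbf E(h-y)^2\le\mathbf E(f-y)^2+\eta$ for every $f$. Subtract $\mathbf E(R-y)^2$ from both sides. □

We do not know whether the guarantees of Theorems 11 and 13 can be achieved in polynomial time with a sample size independent of $L$.
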